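\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\lo}{\underline{U}}
\newcommand{\hi}{\overline{U}}
\newcommand{\one}{\mathbf{1}}

\title{Response-Time Augmentation for Exact Softmax Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian logistic regression becomes conjugate once a P\'olya--Gamma variable is attached to each observation. A comparable device has been missing for the softmax likelihood with $K\ge3$ alternatives, where existing methods update one class at a time, approximate the likelihood, or replace it. We give an exact augmentation under which all $K$ logits are jointly Gaussian. The starting point is that the P\'olya--Gamma variable is the response time of a drift--diffusion decision. We show that the direct analogue of the binary identity is false for every $K\ge3$, and that timing each alternative against a random reference level removes the obstruction. The latent variables require at most $8K+4$ P\'olya--Gamma draws in expectation, whatever the logits. A variant is a diffusion model with exactly softmax choices, whose expected time on each alternative is optimal up to a universal constant at every logit vector. As applications, we obtain a two-block Gibbs sampler with an explicit entropy contraction rate, and we show that the exponential Bernoulli race at inverse temperature $\beta\ge8\log K$ has sample complexity $\Theta(\beta^2K/\log K)$.
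\end{abstract}

\section{Introduction}

The softmax likelihood is the standard model of a choice among several alternatives. It underlies multinomial regression, Plackett--Luce rankings, multi-class Gaussian process classification and correlated topic models. With two alternatives, Bayesian inference is made easy by the augmentation of Polson, Scott and Windle \cite{psw}. Given one latent variable per observation, the likelihood is Gaussian in the logit, so all parameters with a Gaussian prior can be drawn in one block.

With three or more alternatives, that augmentation handles only one logit while the others are held fixed. This has been a recurring obstacle, particularly for priors that correlate the classes. Joint updates have been obtained by giving up the softmax in favor of stick-breaking \cite{linderman}, logistic-softmax \cite{galy} or one-vs-each \cite{snell} likelihoods. The following question has, to our knowledge, remained open: \emph{does the softmax itself have an exact augmentation that makes all logits jointly Gaussian and is cheap to sample?}

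We answer it using an idea from preference learning. Sun, Xu and Wei \cite{sun} show that a linear-attention learner cannot decode rewards from binary choices, whose means are nonlinear in the reward, and that the \emph{response time} of a drift--diffusion decision makes the problem linear. The response time in their model has exactly the P\'olya--Gamma law. They observe it, and the sampler of \cite{psw} imputes it. This suggests looking for a diffusion that makes softmax choices, and then imputing its response times.

We first prove that the obvious target is out of reach. For $K\ge3$, no augmentation has a linear term determined by the choice, as the binary one does. We then compare every alternative with a random reference level, and stop when exactly one of them wins. One way of drawing the level gives a closed-form augmentation with $\mathcal O(K)$ expected cost, uniformly in the logits. A second way gives a diffusion model that matches, up to a universal constant, a lower bound valid for all exact augmentations.

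The construction has two further consequences. The resulting Gibbs sampler contracts relative entropy at a rate that does not deteriorate as the prior becomes degenerate. The diffusion model also yields the optimal number of samples for exact softmax selection among unknown means.

\subsection*{Related Work}

\paragraph{Data augmentation for logit models.}
The exact multinomial samplers of \cite{holmes,psw} proceed class by class. Auxiliary mixture sampling \cite{fruhwirth} approximates Gumbel noise by a finite Gaussian mixture, and \cite{linderman,galy,snell} change the likelihood. We borrow from Rao, Lin and Dunson \cite{rao} the device of keeping rejected proposals as latent variables. Explicit mixing bounds are available for binary logit and probit augmentation \cite{lee} and for probit-type models \cite{ascolani}. Our bound has the same form and applies to the softmax.

\paragraph{Response times and diffusion models.}
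Response times have been used to estimate rewards in \cite{li,efj,efhj,sun}. The Gaussian form of the binary diffusion likelihood is classical; see \cite{efj}. So is the connection between the laws used in \cite{psw} and Brownian exit times \cite{bpy}. For many alternatives, Baldassi et al.\ \cite{baldassi} obtain the softmax as the limiting law of a Markov chain of binary diffusions. Our rule produces it exactly at a finite time. The elimination step in that rule follows Paulson \cite{paulson}, and the lower bound is Wald's change-of-measure argument \cite{wald}.

\paragraph{Exact sampling from noisy evidence.}
Conditioning independent coins on their total is the basis of H\'ajek's rejective sampling \cite{hajek}. Fotakis, Kalavasis and Tzamos \cite{fotakis} sample exactly from pairwise comparisons by coupling from the past. Dughmi, Hartline, Kleinberg and Niazadeh \cite{dughmi} sample from the softmax of $K$ unknown means at inverse temperature $\beta$ with $\mathcal O(\beta^4K^2\log(\beta K))$ expected samples. This is the best earlier bound polynomial in $\beta$ that we know.

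\section{Augmentation Framework for Choices among Many Alternatives}

\subsection{Choice Model}

There are $K\ge2$ alternatives with logits, or rewards, $r\in\R^K$. The probability and the log-odds of choosing $k$ are
\[
p_k(r)=\frac{e^{r_k}}{\sum_je^{r_j}},\qquad
v_k(r)=\log\frac{p_k(r)}{1-p_k(r)}=r_k-\log\sum_{j\ne k}e^{r_j}.
\]
We write $\sigma(x)=(1+e^{-x})^{-1}$, $e_k$ for the $k$-th unit vector, and $\kl(p,q)$ for the relative entropy between Bernoulli laws. A standard logistic variable has distribution function $\sigma$.

A \emph{Gaussian augmentation} is a family $(\Prob_r)_{r\in\R^K}$ of laws of a triple $(Y,b,\Omega)$, with $Y\in\{1,\dots,K\}$, $b\in\R^K$ and $\Omega$ a positive semidefinite matrix, such that
\begin{equation}\label{eq:aug}
\frac{d\Prob_r}{d\Prob_0}=\exp\Big(b^\top r-\tfrac12r^\top\Omega r\Big),
\qquad \Prob_r(Y=y)=p_y(r)\qquad\text{for all }r,y.
\end{equation}
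Thus the complete data have a Gaussian likelihood with precision $\Omega$, and integrating out $(b,\Omega)$ returns the softmax. A small $\Omega$ is desirable, since it allows longer Gibbs steps.

\subsection{Limits of Class-by-Class Augmentation}

As a function of $r_k$ alone, $p_y(r)$ is proportional to $\sigma(\pm v_k)$, so the binary augmentation applies to $v_k$. But $v_k$ is nonlinear in the other logits. The augmented likelihood is therefore Gaussian in $r_k$ only, and a new latent variable is needed for the next class. Section~\ref{sec:gibbs} gives a three-class example in which such updates are arbitrarily slow.

\subsection{Gaussian Augmentation via Diffusions}

\paragraph{Binary decisions.}
As in \cite{sun}, run a Brownian motion with drift $v$ from $0$ until it leaves $(-\frac12,\frac12)$. Let $t$ be the exit time and $z/2$ the exit point. If $f$ is the law of $t$ at zero drift, the Cameron--Martin formula gives $(z,t)$ the law
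\begin{equation}\label{eq:ddm}
\tfrac12e^{zv/2-v^2t/2}f(dt)=\sigma(zv)\cdot\cosh(v/2)\,e^{-v^2t/2}f(dt).
\end{equation}
Hence $z$ is a logistic coin and is independent of $t$ \cite{stern}. The law of $t$ is the P\'olya--Gamma law $\PG(1,v)$, whose $m$-fold convolution is $\PG(m,v)=\cosh^m(v/2)e^{-v^2t/2}f^{*m}(dt)$. The mean response time is
\[
\tau(v)=\frac{\tanh(v/2)}{2v},\qquad\tau(0)=\frac14 .
\]
Since $u/(1+u)\le\tanh u\le\min\{u,1\}$ for $u\ge0$,
\begin{equation}\label{eq:tau}
\frac1{2(2+|v|)}\le\tau(v)\le\min\Big\{\frac14,\frac1{2|v|}\Big\}\le\frac1{2+|v|}.
\end{equation}

\paragraph{Sequential rules.}
Give alternative $k$ an evidence process $X_k(t)=r_kt+B_k(t)$, where the $B_k$ are independent standard Brownian motions. Each process has its own clock, which advances only while it is observed. A \emph{sequential rule} does not know $r$. It observes $X_k$ for a total time $T_k$, almost surely finite for every $r$, and outputs a choice $Y$.

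Formally, let $\mathcal F^k_t$ be generated by $X_k$ up to time $t$ and by the whole paths $X_j$, $j\ne k$. We require, for each $k$, that $T_k$ is a stopping time of $\mathcal F^k$ and that $(Y,T_1,\dots,T_K)$ is $\mathcal F^k_{T_k}$-measurable. If $Y$ has law $p(r)$ for all $r$, then Lemma~\ref{lem:rule} shows that
\begin{equation}\label{eq:rule}
b_k=X_k(T_k),\qquad\Omega=\operatorname{diag}(T_1,\dots,T_K)
\end{equation}
is a Gaussian augmentation. Its precisions are the response times.

\subsection{Sampling Procedure}\label{sec:procedure}

Suppose that we observe choices $y_1,\dots,y_n$ with logits $\Phi_i\theta$, where $\Phi_i\in\R^{K\times d}$ is known and the prior is $\theta\sim\mathcal N(\theta_0,Q^{-1})$. Any Gaussian augmentation gives a two-block Gibbs sampler for the posterior $\pi$. First draw $(b_i,\Omega_i)$ from $\Prob_{\Phi_i\theta}(\cdot\mid Y=y_i)$, independently over $i$. Then draw
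\begin{equation}\label{eq:gibbs}
\theta\sim\mathcal N\Big(\Sigma\Big(Q\theta_0+\sum_i\Phi_i^\top b_i\Big),\,\Sigma\Big),\qquad
\Sigma=\Big(Q+\sum_i\Phi_i^\top\Omega_i\Phi_i\Big)^{-1}.
\end{equation}
The number of alternatives may vary with $i$, so products of softmax factors, such as Plackett--Luce rankings, are covered as well.

\section{Impossibility of a Direct P\'olya--Gamma Identity}

This section establishes two constraints on every Gaussian augmentation. The first concerns the quadratic term and sets the benchmark for our constructions. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Least Possible Precision]\label{thm:lower}
Every Gaussian augmentation satisfies
\[
\E_r[\Omega_{kk}]\ge\tau(v_k(r))\qquad\text{for all }r\text{ and }k.
\]
\end{theorem}

The right-hand side is the mean precision used by the class-by-class sampler when it updates class $k$. A joint augmentation must pay at least this amount in all coordinates at once.

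\subsection{Impossibility Result and Geometric Interpretation}

In \eqref{eq:ddm}, the coefficient of $v$ is determined by the choice. The direct extension would be an identity
\begin{equation}\label{eq:naive}
p_y(r)=e^{\kappa_y^\top r}\int e^{-r^\top\Omega r/2}\,\nu_y(d\Omega)
\end{equation}
with a fixed vector $\kappa_y$ and a positive measure $\nu_y$. The second constraint rules it out (see Appendix~\ref{app:fail}).

\begin{theorem}[Failure of the Direct Extension]\label{thm:fail}
If $K\ge3$, no identity of the form \eqref{eq:naive} holds. If $K\ge25$, no Gaussian augmentation has an almost surely bounded linear term $b$.
\end{theorem}

The first statement reflects a lack of symmetry. The function $\sum_ke^{r_k}$ is the Laplace transform of the vertices of a simplex, and \eqref{eq:naive} would make it even after a translation of the simplex. A segment is centrally symmetric, but a triangle is not. By \eqref{eq:rule}, a diffusion that makes softmax choices cannot have just one exit point for each alternative.

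\paragraph{Motivation for a random reference level.}
Run the binary diffusion on $X_k(t)-\xi t$, for a level $\xi\in\R$. It stops at $X_k(t_k)=z_k/2+\xi t_k$, so the response time now enters the linear term too. Doing this for all $k$ gives independent coins with $\Prob(z_k=1)=\sigma(r_k-\xi)$, and
\begin{equation}\label{eq:key}
\Prob\big(z_y=1,\ z_k=-1\text{ for all }k\ne y\big)=e^{r_y-\xi}\prod_k\sigma(\xi-r_k).
\end{equation}
Conditionally on a single winner, that winner has law $p(r)$, \emph{for every value of $\xi$}. A fixed level is inefficient: at $r=0$ and $\xi=0$, a single winner has probability $K2^{-K}$. The level must adapt to $r$, and the mechanism that draws it must itself have a Gaussian likelihood of small precision.

\section{Exact Softmax Augmentation with Response Time}

We give two such mechanisms. The first is in closed form and is meant for computation. The second matches Theorem~\ref{thm:lower} in every coordinate.

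\paragraph{Construction in closed form.}
Given $r$, one round consists of three steps.
\begin{enumerate}
\item Draw $U_k=r_k+\varepsilon_k$ with independent standard logistic $\varepsilon_k$. Keep only $\xi=\max_kU_k$ and $J=\arg\max_kU_k$.
\item Draw independent signs $z_k$ with $\Prob(z_k=1)=\sigma(r_k-\xi)$.
\item Independently, draw $t_k\sim\PG\big(2+\one\{k=J\},\,r_k-\xi\big)$ for each $k$.
\end{enumerate}
Repeat independent rounds $l=1,2,\dots$ until the first round $R$ in which exactly one sign is positive. Let $Y$ be the index of that sign, and set
\begin{equation}\label{eq:closed}
b_k=\sum_{l=1}^R\Big(\frac{z_k^l-1+\one\{k=J^l\}}2+\xi^lt_k^l\Big),\qquad
\Omega=\operatorname{diag}\Big(\sum_{l=1}^Rt_1^l,\dots,\sum_{l=1}^Rt_K^l\Big).
\end{equation}
The following is our main result (see Appendix~\ref{app:closed}).

\begin{theorem}[Exact Joint Augmentation]\label{thm:closed}
For every $K\ge2$, the laws of $(Y,b,\Omega)$ form a Gaussian augmentation. Moreover, for every $r\in\R^K$:
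\begin{enumerate}
\item[(i)] $Y$ is independent of $(b-e_Y,\Omega)$. Hence $(b-e_Y+e_y,\Omega)$ is an exact draw from $\Prob_r(\cdot\mid Y=y)$.
\item[(ii)] $\E_r[R]\le4$.
\item[(iii)] For every $k$,
\[
\E_r[\Omega_{kk}]\le\min\Big\{3,\ \frac{15}{2+\log(1/p_k(r))}\Big\}.
\]
In particular, $\E_r[\Omega_{kk}]\le30\,\tau(v_k(r))$ whenever $p_k(r)\le\frac12$.
\end{enumerate}
\end{theorem}

By (i), conditioning on the observed class costs nothing, however unlikely that class is: we run the procedure and overwrite the winner. A round uses $2K+1$ draws from laws $\PG(1,\cdot)$, and each draw takes uniformly bounded expected time \cite{psw}. The expected cost is therefore $\mathcal O(K)$ for all $r$.

\paragraph{Timing against all levels at once.}
Part (iii) is optimal up to a constant for all alternatives except possibly one favorite. To include the favorite, and to obtain a rule that acts on the evidence processes themselves, define
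\begin{equation}\label{eq:interval}
\lo_k(t)=\sup_{0<s\le t}\frac{X_k(s)-\frac12}{s},\qquad
\hi_k(t)=\inf_{0<s\le t}\frac{X_k(s)+\frac12}{s}.
\end{equation}
The levels strictly between these two values are those against which the binary diffusion has not yet responded. The interval shrinks to a point $U_k$ at a finite time $S_k$, and we hold both endpoints at $U_k$ afterwards. Lemma~\ref{lem:interval} shows that $U_k-r_k$ is exactly standard logistic. The evidence thus reveals the utilities of step 1 gradually, and we can stop once their two largest values are separated.

\paragraph{An optimal diffusion model.}
A round now has two stages. Each stage uses fresh increments of the evidence processes, restarted from zero.
\begin{enumerate}
\item \emph{Find a level.} Let $L(t)=\max_j\lo_j(t)$, and call $k$ alive while $\hi_k(t)>L(t)$. Observe the alive processes at a common speed until the first time $t_*$ at which at most one is alive. Set $\xi=L(t_*)$.
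\item \emph{Decide.} For each $k$, observe $X_k(t)-\xi t$ until it leaves $(-\frac12,\frac12)$. If exactly one process exits upward, output its index. Otherwise start a new round.
\end{enumerate}
The next theorem is proved in Appendix~\ref{app:optimal}.

\begin{theorem}[Optimal Softmax Diffusion]\label{thm:optimal}
This is a sequential rule. For every $K\ge2$ and $r\in\R^K$, its choice has law $p(r)$ and is independent of $(T_1,\dots,T_K)$. There is a universal constant $C$ such that
\[
\tau(v_k(r))\le\E_r[T_k]\le C\,\tau(v_k(r))\quad\text{for all }k,
\qquad\text{and}\qquad
\sum_k\E_r[T_k]\le\frac{CK}{\log K}.
\]
\end{theorem}

Together with Theorem~\ref{thm:lower}, this determines the cost of exactness. No sequential rule with softmax choices, and no Gaussian augmentation of any other kind, improves on this rule by more than a constant factor in any coordinate at any logit vector.

\section{Applications}

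\subsection{Posterior Sampling}\label{sec:gibbs}

Let $P$ be the Markov kernel on $\theta$ obtained by using Theorem~\ref{thm:closed} in the sampler of Section~\ref{sec:procedure}. The uniform bound on the precision gives a convergence rate (see Appendix~\ref{app:mix}).

\begin{corollary}[Entropy Contraction]\label{cor:mix}
Let $\lambda$ be the largest eigenvalue of $Q^{-1}\sum_i\Phi_i^\top\Phi_i$. For all observed choices and every initial law $\mu$,
\[
\KL(\mu P\,\|\,\pi)\le\Big(1-\frac1{1+3\lambda}\Big)\KL(\mu\,\|\,\pi).
\]
\end{corollary}

In multinomial regression, $\Phi_i=I_K\otimes x_i^\top$. With independent $\mathcal N(0,\Sigma_0)$ priors for the classes, $\lambda$ is the largest eigenvalue of $\Sigma_0\sum_ix_ix_i^\top$, which does not depend on $K$.

No bound in terms of $\lambda$ holds for class-by-class updates. Take $n=1$, $K=d=3$ and $\Phi_1=I$. Let the prior have unit variances, correlation $1-\epsilon$ between $\theta_1$ and $\theta_2$, and $\theta_3$ independent. Then $\lambda\le2$, so $P$ contracts entropy by a factor of at most $6/7$ for every $\epsilon\in(0,1)$.

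In this example, the posterior variance of $\theta_1$ given the other coordinates is at most $2\epsilon$, by the Brascamp--Lieb inequality. At stationarity, one class-by-class sweep therefore moves $\theta_1$ by at most $\sqrt{8\epsilon}$ in root mean square. The marginal variance of $\theta_1$ is at least $1/3$ by the Cram\'er--Rao inequality, because $-\nabla^2\log\pi\preceq Q+I\preceq3Q$. At least order $\epsilon^{-1/2}$ sweeps are needed to decorrelate it.

\subsection{The Exponential Bernoulli Race}

We are given $K$ coins with unknown biases $q_k\in[0,1]$ and a number $\beta>0$. Using coin flips and auxiliary randomness, we must output $k$ with probability exactly proportional to $e^{\beta q_k}$. This problem is the sampling step in the black-box reduction for Bayesian mechanism design of \cite{dughmi}. Simulating the evidence processes from the coins gives the following result (see Appendix~\ref{app:race}).

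\begin{corollary}[Optimal Exponential Race]\label{cor:race}
The problem can be solved with $\mathcal O(K+\beta^2K/\log K)$ expected flips for all $q$. If $K\ge3$ and $\beta\ge8\log K$, the least possible worst-case expected number of flips is $\Theta(\beta^2K/\log K)$.
\end{corollary}

\section{Limitations}

Our optimality statements hold up to universal constants, which we have not optimized. At $K=2$ the construction does not reduce to the usual P\'olya--Gamma scheme, and with weakly correlated classes the class-by-class sampler may be faster. We report no numerical comparison. The closed-form augmentation is not shown to be optimal for an alternative of probability close to one. The rule that covers this case uses continuous paths, so Corollary~\ref{cor:race} bounds coin flips and not arithmetic operations. Finally, a multinomial count is treated as a collection of separate choices, at a cost linear in its total.

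\section{Conclusion}

Reading the P\'olya--Gamma variable as a response time turns the search for an augmentation into the design of a stopping rule. For the softmax, the exit point of such a rule must be random, and a random reference level provides it. This gives an exact joint Gaussian augmentation at linear cost, together with a softmax diffusion whose response times are optimal up to a constant.

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
Write $v=v_k(r)$, and assume $\E_r[\Omega_{kk}]<\infty$, since otherwise there is nothing to prove. Under $\Prob_{r+se_k}$, the event $\{Y=k\}$ has probability $\sigma(v+s)$. Lemma~\ref{lem:kl} and the data processing inequality give
\[
\frac{s^2}2\,\E_r[\Omega_{kk}]=\KL(\Prob_r\,\|\,\Prob_{r+se_k})\ge\kl\big(\sigma(v),\sigma(v+s)\big).
\]
If $v\ne0$, take $s=-2v$. The right-hand side is then $v\tanh(v/2)=2v^2\tau(v)$, which proves the claim. If $v=0$, the right-hand side is $\log\cosh(s/2)$. Dividing by $s^2/2$ and letting $s\to0$ gives $\E_r[\Omega_{kk}]\ge1/4$.
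\end{proof}

\section{Proof of Theorem \ref{thm:fail}}\label{app:fail}
\begin{proof}
Fix $k\ne y$ and let $F(s)=p_y(se_k)=(e^s+K-1)^{-1}$. Under \eqref{eq:naive}, $\log F$ is a linear function plus an even function, so its third derivative vanishes at $0$. That derivative equals $-\frac1K(1-\frac1K)(1-\frac2K)$, which is nonzero for $K\ge3$.

Now suppose that $b$ is bounded. By \eqref{eq:aug},
\[
F(s)=\E_0\big[\one\{Y=y\}\exp(sb_k-s^2\Omega_{kk}/2)\big].
\]
In the complex sector $|\arg s|<\pi/4$ we have $\operatorname{Re}s^2>0$. The integrand is therefore bounded locally uniformly in $s$, and the expectation is holomorphic there. By the identity theorem, its product with $e^s+K-1$ equals $1$ throughout the sector. If $K\ge25$, then $\log(K-1)>\pi$, so the sector contains the zero $s=\log(K-1)+i\pi$ of $e^s+K-1$. This is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:closed}}\label{app:closed}
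\begin{proof}
We begin with (ii). Realize the signs as $z_k=\operatorname{sign}(U_k'-\xi)$, where $U'$ is an independent copy of $U$. The round succeeds exactly when the largest of the $2K$ values is primed and the second largest is unprimed. Condition on the $K$ unordered pairs $\{U_k,U_k'\}$. The primed member of each pair is then chosen by an independent fair coin. The success probability is $1/4$ if the two largest values lie in different pairs, and $1/2$ otherwise. Thus $R$ is geometric with mean at most $4$.

Next we compute the likelihood. The logistic density is $\sigma(x)\sigma(-x)$, so $(J,\xi,z)$ has density
\[
\sigma(r_J-\xi)\prod_k\sigma(\xi-r_k)\,\sigma\big(z_k(r_k-\xi)\big).
\]
Put $m_k=2+\one\{k=J\}$ and $\kappa_k=(z_k-1+\one\{k=J\})/2$. Since $\sigma(x)=e^{x/2}/(2\cosh(x/2))$, this density equals
\[
2^{-(2K+1)}\prod_k\frac{e^{\kappa_k(r_k-\xi)}}{\cosh^{m_k}((r_k-\xi)/2)}.
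\]
Multiplying by the conditional laws of the $t_k$ cancels the hyperbolic cosines. The record $(J,\xi,z,t)$ of one round therefore has law
\[
2^{-(2K+1)}\,d\xi\prod_k\exp\Big(\kappa_k(r_k-\xi)-\tfrac12t_k(r_k-\xi)^2\Big)f^{*m_k}(dt_k).
\]
Its density with respect to the same law at $r=0$ is
\[
\exp\sum_k\Big((\kappa_k+\xi t_k)r_k-\tfrac12t_kr_k^2\Big).
\]
The stopping criterion depends only on the records, and $R$ is almost surely finite for every $r$. The likelihood ratio of the whole run is thus the product of these expressions over $l\le R$, which is $\exp(b^\top r-r^\top\Omega r/2)$. As it is a function of $(b,\Omega)$, it is also the likelihood ratio of $(Y,b,\Omega)$.

Let $\mathcal G$ be generated by $R$, the records of the failed rounds, and $(J^R,\xi^R,t^R)$. Within a round, $z$ and $t$ are independent given $(J,\xi)$. Hence \eqref{eq:key} gives $\Prob_r(Y=y\mid\mathcal G)=p_y(r)$, which completes the proof of \eqref{eq:aug}. In the last round,
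\[
\kappa_k^R=\one\{k=Y\}-1+\tfrac12\one\{k=J^R\}.
\]
So $(b-e_Y,\Omega)$ is $\mathcal G$-measurable, and (i) follows.

For (iii), Wald's identity and $m_k\le3$ give
\[
\E_r[\Omega_{kk}]=\E_r[R]\;\E\big[m_k\tau(r_k-\xi)\big]\le12\,\E[\tau(r_k-\xi)]\le3,
\]
where the inner expectations refer to one unconditioned round. Let $A=\log\sum_je^{r_j}$ and $\Delta=A-r_k=\log(1/p_k)$. Then $\Delta\le|\xi-r_k|+(A-\xi)_+$, so \eqref{eq:tau} yields
\[
(2+\Delta)\,\tau(r_k-\xi)\le1+\tfrac14(A-\xi)_+ .
\]
By Lemma~\ref{lem:max}, $\E(A-\xi)_+\le1$. Therefore $\E_r[\Omega_{kk}]\le15/(2+\Delta)$. If $p_k\le\frac12$, then $|v_k|\le\Delta$, and the last claim follows from \eqref{eq:tau}.
\end{proof}

\section{Proof of Theorem \ref{thm:optimal}}\label{app:optimal}
\begin{proof}
Consider one round. For the analysis, continue the first-stage paths indefinitely, independently of the second stage. Let $S_k,U_k,G_k$ be the variables that Lemma~\ref{lem:interval} associates with them. The $U_k$ are independent; denote the two largest by $U_{(1)}>U_{(2)}$.

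The functions $\hi_k$ and $L$ are continuous, $\hi_k$ is nonincreasing, and $L$ is nondecreasing. Alternative $k$ is therefore alive exactly until a time $d_k\in(0,S_k]$. For all $t$,
\[
\lo_k(t)\le U_k\le\hi_k(d_k)\le L(d_k).
\]
So the path of $k$ after $d_k$ has no effect on $L$, and the rule uses only observed evidence. At time $t_*$, all alternatives but at most one are dead and satisfy $U_k\le\xi$. Also $L\le U_{(1)}$ at all times. Consequently,
\begin{equation}\label{eq:between}
U_{(2)}\le\xi\le U_{(1)}.
\end{equation}

\emph{Success probability.}
Let $F_1,F_2$ be the distribution functions of $U_{(1)},U_{(2)}$. Let $a(x)$ be the probability that the second stage succeeds at level $x$. This is also the probability that exactly one $U_k$ exceeds $x$. With $w=\sum_ke^{r_k-x}$, equation \eqref{eq:key} gives $a(x)=wF_1(x)$ and $F_2(x)=(1+w)F_1(x)$. A union bound gives $1-F_1(x)\le\min\{1,w\}$. Hence
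\[
a(x)=F_2(x)\frac w{1+w}\ge\tfrac12F_2(x)\big(1-F_1(x)\big).
\]
By \eqref{eq:between}, $a(\xi)\ge\frac12F_2(U_{(2)})\,(1-F_1(U_{(1)}))$. Both random factors are uniform on $[0,1]$. Their covariance is at least $-1/12$, so their product has mean at least $1/6$. A round therefore succeeds with probability at least $1/12$.

By the strong Markov property, the rounds are independent and identically distributed. The rule thus terminates almost surely, after at most $12$ rounds in expectation. Given $\xi$, the second-stage signs are independent of the first stage and, by \eqref{eq:ddm}, of the second-stage times. By \eqref{eq:key}, the output has law $p(r)$ conditionally on the number of rounds, all levels and all observation times. This proves the first assertions.

\emph{Time in the first stage.}
Fix $k$, and let $T=\min\{d_k,t_*\}\le S_k$ be its observation time in this stage. Put $M=\max_{j\ne k}U_j$ and $D=|U_k-M|$. At time $t$, every interval contains its limit point and has length at most $1/t$. Thus $L(t)\ge U_{(1)}-1/t$, and every alive $j$ satisfies
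\[
U_j\ge\hi_j(t)-1/t>U_{(1)}-2/t.
\]
For $t<T$, both $k$ and some other alternative are alive. Then $U_k$ and $M$ both lie in $(U_{(1)}-2/t,U_{(1)}]$, and so
\begin{equation}\label{eq:TD}
TD\le2.
\end{equation}
Set $N=G_k+|M-\log\sum_{j\ne k}e^{r_j}|$. Since $|U_k-r_k|\le G_k$, we have $|v_k|\le D+N$. Therefore
\begin{equation}\label{eq:first}
(2+|v_k|)\,T\le2+S_k(2+N).
\end{equation}

\emph{Time in the second stage.}
We claim that
\begin{equation}\label{eq:far}
|\xi-r_k|\ge D/8-G_k .
\end{equation}
We use Lemma~\ref{lem:interval}(iii), together with the bound $1/(4T)\ge D/8$ from \eqref{eq:TD}. There are three cases.
\begin{itemize}
\item If $k$ is dead at $t_*$, then $\xi\ge\hi_k(T)\ge r_k+D/8-G_k$.
\item If $k$ is alive at $t_*$ and $\xi=\lo_k(t_*)$, then $T=t_*$ and $\xi\le r_k-D/8+G_k$.
\item Otherwise $k$ is alive at $t_*$ and $\xi=\lo_j(t_*)\le M$ for some $j\ne k$. All alternatives other than $k$ are dead, so $M\le\xi$. Hence $\xi=M$ and $|\xi-r_k|\ge D-G_k$.
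\end{itemize}
This proves \eqref{eq:far}, and with it $|v_k|\le8|\xi-r_k|+9N$. Given the first stage, the mean second-stage time of $k$ is $\tau(r_k-\xi)$. By \eqref{eq:tau},
\begin{equation}\label{eq:second}
(2+|v_k|)\,\tau(r_k-\xi)\le4+\tfrac14(2+9N).
\end{equation}

\emph{Total time.}
By Lemmas~\ref{lem:max} and~\ref{lem:interval}, the second moments of $S_k$ and $N$ are bounded by universal constants. Taking expectations in \eqref{eq:first} and \eqref{eq:second}, one round observes $k$ for a mean time of at most $C_0/(2+|v_k|)$, with $C_0$ universal. Wald's identity and \eqref{eq:tau} give $\E_r[T_k]\le24C_0\tau(v_k)$. The lower bound follows from Lemma~\ref{lem:rule} and Theorem~\ref{thm:lower}.

Finally, let $K\ge9$. At most $\sqrt K$ alternatives have $p_k\ge K^{-1/2}$, and the others have $|v_k|\ge\log(\sqrt K-1)$. Hence
\[
\sum_k\tau(v_k)\le\frac{\sqrt K}4+\frac{K}{2\log(\sqrt K-1)}=\mathcal O\Big(\frac K{\log K}\Big).
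\]
For $K<9$, the bound $\tau\le1/4$ suffices.
\end{proof}

\section{Proof of Corollary \ref{cor:mix}}\label{app:mix}
\begin{proof}
Let $\mathcal K_\theta$ be the law of all latent variables given $\theta$ and the data. By Theorem~\ref{thm:closed}(i), the law of $(b,\Omega)$ given $Y=y$ is a fixed translate of the unconditional law of $(b-e_Y,\Omega)$. Data processing, Lemma~\ref{lem:kl} and Theorem~\ref{thm:closed}(iii) then give
\[
\KL\big(\Prob_r(\cdot\mid Y=y)\,\|\,\Prob_{r'}(\cdot\mid Y=y)\big)\le\KL(\Prob_r\,\|\,\Prob_{r'})\le\tfrac32\|r-r'\|^2,
\]
where we used that $\Omega$ is diagonal. Summing over observations, with $\|u\|_Q^2=u^\top Qu$,
\[
\KL(\mathcal K_\theta\,\|\,\mathcal K_{\theta'})\le\tfrac{3\lambda}2\|\theta-\theta'\|_Q^2 .
\]

We convert this into a contraction by the infimum-convolution argument of \cite{bgl}. The case $\lambda=0$ is trivial, so let $\eta=3\lambda/(1+3\lambda)\in(0,1)$. Recall the variational formula $\KL(\mu\|\nu)=\sup_g\{\int g\,d\mu-\log\int e^gd\nu\}$, where $g$ ranges over bounded measurable functions. For such a function $g$ of the latent variables, set
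\[
u(\theta)=\int g\,d\mathcal K_\theta,\qquad h(\theta)=\log\int e^g\,d\mathcal K_\theta .
\]
The formula gives $u(\theta)\le h(\theta')+\frac{3\lambda}2\|\theta-\theta'\|_Q^2$.

Write $\pi=e^{-V}$. Since $-\log p_y$ is convex, $V$ is $1$-strongly convex for $\|\cdot\|_Q$. For $\theta'=\eta\theta+(1-\eta)\zeta$, we obtain
\[
h(\theta')-V(\theta')\ge u(\theta)-\eta V(\theta)-(1-\eta)V(\zeta)
+\tfrac{1-\eta}2\big(\eta-3\lambda(1-\eta)\big)\|\theta-\zeta\|_Q^2 .
\]
The last term is zero. The Pr\'ekopa--Leindler inequality, applied to $e^{h-V}$, $e^{u/\eta-V}$ and $e^{-V}$, yields $\int e^hd\pi\ge(\int e^{u/\eta}d\pi)^\eta$. Using the variational formula again,
\[
\int g\,d(\mu\mathcal K)=\int u\,d\mu
\le\eta\,\KL(\mu\|\pi)+\eta\log\int e^{u/\eta}d\pi
\le\eta\,\KL(\mu\|\pi)+\log\int e^g\,d(\pi\mathcal K).
\]
Taking the supremum over $g$ gives $\KL(\mu\mathcal K\|\pi\mathcal K)\le\eta\,\KL(\mu\|\pi)$. The step \eqref{eq:gibbs} maps $\mu\mathcal K$ to $\mu P$ and $\pi\mathcal K$ to $\pi$, so data processing finishes the proof.
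\end{proof}

\section{Proof of Corollary \ref{cor:race}}\label{app:race}
\begin{proof}
We run the rule of Theorem~\ref{thm:optimal} with $r=\beta q$. The rescaled process $W_k(s)=\beta X_k(s/\beta^2)$ is a Brownian motion with drift $q_k$. We generate it from coin $k$ by rejection sampling of paths, as in \cite{beskos}.

Cut $W_k$ into independent, identically distributed segments, each ending when it has moved by $1$ or lasted for time $1$. A segment with displacement $x\in[-1,1]$ and duration $u\le1$ has density $\exp(q_kx-q_k^2u/2)$ relative to a driftless segment. Propose a driftless segment, and perform two independent sets of trials:
\begin{itemize}
\item a Poisson$(2)$ number of trials, each of which flips the coin once, obtains $c\in\{0,1\}$, and succeeds with probability $(1-cx)/2$;
\item a Poisson$(u/2)$ number of trials, each of which flips the coin twice and succeeds on two heads.
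\end{itemize}
Accept the proposal if no trial succeeds. This has probability $\exp(-1+q_kx-q_k^2u/2)$, so an accepted segment has the correct law. A proposal is accepted with overall probability $e^{-1}$ and uses at most $3$ flips in expectation. A segment therefore costs at most $3e$ flips in expectation.

Since $q_k\in[0,1]$, the mean duration of a segment is at least $c_0=\frac12\Prob(\sup_{s\le1/2}|B(s)|<\frac12)>0$. Generate a segment only when the rule needs it, and let $n_k$ be the number generated. Whether a further segment is needed depends only on the earlier ones and on the other processes. Wald's identity thus gives $c_0\E[n_k]\le\beta^2\E_r[T_k]+1$, and coin $k$ is flipped at most $3e\,\E[n_k]$ times in expectation. Summing over $k$ and using Theorem~\ref{thm:optimal} proves the upper bound. For $\beta\ge8\log K$, the term $K$ is absorbed.

For the lower bound, let all biases equal $\frac12$, and let $N_k$ be the number of flips of coin $k$. Put $v=\log(K-1)$ and $\delta=2v/\beta\le\frac14$. Raising $q_k$ by $\delta$ changes the probability of output $k$ from $\sigma(-v)$ to $\sigma(v)$. When two instances differ only in coin $k$, the relative entropy of the outputs of an almost surely terminating algorithm is at most $\E[N_k]$ times that of one flip \cite[Lemma 1]{kcg}. Hence
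\[
\E[N_k]\;\kl(\tfrac12,\tfrac12+\delta)\ge\kl\big(\sigma(-v),\sigma(v)\big)=2v^2\tau(v).
\]
Here $\kl(\frac12,\frac12+\delta)=-\frac12\log(1-4\delta^2)\le3\delta^2$, so $\E[N_k]\ge\beta^2\tau(v)/6$. By \eqref{eq:tau}, the total is at least $\beta^2K/(12(2+\log K))$.
\end{proof}

\section{Useful Lemmas}

\begin{lemma}\label{lem:rule}
For every sequential rule, the laws of $(Y,b,\Omega)$ defined by \eqref{eq:rule} satisfy the first identity in \eqref{eq:aug}.
\end{lemma}
\begin{proof}
Change the drifts from $0$ to $r$ one coordinate at a time. At step $k$ only the law of $X_k$ changes, and the stopping time $T_k$ is finite under both laws. By the Cameron--Martin formula, the likelihood ratio on $\mathcal F^k_{T_k}$ is $\exp(r_kX_k(T_k)-r_k^2T_k/2)$. The triple is $\mathcal F^k_{T_k}$-measurable and determines this ratio, so its law changes by the same factor. Multiply over $k$.
\end{proof}

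\begin{lemma}\label{lem:kl}
In a Gaussian augmentation, $\KL(\Prob_r\,\|\,\Prob_{r+\delta})=\frac12\E_r[\delta^\top\Omega\delta]$ whenever the right-hand side is finite.
\end{lemma}
\begin{proof}
Let $W=\delta^\top(b-\Omega r)$ and $H=\delta^\top\Omega\delta$. For every real $s$, the ratio $d\Prob_{r+s\delta}/d\Prob_r=e^{sW-s^2H/2}$ has mean $1$ under $\Prob_r$. Since $\pm W\le H/2+e^{\pm W-H/2}$, the variable $W$ is integrable. Jensen's inequality gives $s\,\E_r[W]\le s^2\E_r[H]/2$ for all $s$, so $\E_r[W]=0$. The relative entropy is $\E_r[H/2-W]=\E_r[H]/2$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $M=\max_j(r_j+\varepsilon_j)$ and $A=\log\sum_je^{r_j}$, over a nonempty finite index set, with independent standard logistic $\varepsilon_j$. Then $\Prob(M>A+x)\le e^{-x}$ and $\Prob(M\le A-x)\le e^{-x}$ for all $x\ge0$.
\end{lemma}
\begin{proof}
The first probability is at most $\sum_j\sigma(r_j-A-x)\le e^{-x}$. The second equals $\prod_j(1+e^{r_j-A+x})^{-1}\le(1+e^x)^{-1}$.
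\end{proof}

\begin{lemma}\label{lem:interval}
Let $X(t)=rt+B(t)$ with $r\in\R$, and define $\lo,\hi$ by \eqref{eq:interval}. Let
\[
S=\inf\{t>0:\lo(t)\ge\hi(t)\},\qquad G=\sup_{s>0}\frac{|B(s)|-\frac14}{s}.
\]
\begin{enumerate}
\item[(i)] $S>0$ and $G\ge0$, and both have exponential tails with universal constants.
\item[(ii)] $\lo(S)=\hi(S)=:U$, and $U-r$ is standard logistic. For $0<t\le S$, the interval $[\lo(t),\hi(t)]$ contains $U$ and has length at most $1/t$.
\item[(iii)] For $0<t\le S$, we have $\hi(t)\ge r+\frac1{4t}-G$ and $\lo(t)\le r-\frac1{4t}+G$. In particular, $|U-r|\le G$.
\end{enumerate}
\end{lemma}
\begin{proof}
As $s\downarrow0$, the ratios in \eqref{eq:interval} tend to $-\infty$ and $+\infty$, respectively. Hence the extrema are attained, $\lo$ and $\hi$ are continuous and monotone, and $S>0$. For any level $x$, the process $X(s)-xs$ has reached $\frac12$ by time $t$ if and only if $\lo(t)\ge x$. It has reached $-\frac12$ by time $t$ if and only if $\hi(t)\le x$.

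If $S>m$ for an integer $m$, then some $x$ satisfies $|X(s)-xs|<\frac12$ on $[0,m]$. The $m$ variables
\[
B(i+\tfrac12)-\tfrac12\big(B(i)+B(i+1)\big),\qquad0\le i<m,
\]
are unchanged by adding a linear function to $B$, so they all lie in $(-1,1)$. They are independent $\mathcal N(0,\frac14)$ variables, and thus $\Prob(S>m)$ decays geometrically. Letting $s\to\infty$ shows that $G\ge0$. The formula $\Prob(\sup_s(B(s)-xs)>c)=e^{-2cx}$ for $c,x>0$ gives $\Prob(G>x)\le2e^{-x/2}$. This proves (i).

Continuity gives $\lo(S)=\hi(S)$, and monotonicity shows that the intervals contain $U$. Taking $s=t$ in \eqref{eq:interval} gives the length bound. If $x<U$, then by time $S$ the process $X(s)-xs$ has reached $\frac12$ but not $-\frac12$, so it exits upward. If $x>U$, it exits downward. By \eqref{eq:ddm},
\[
\Prob(U>x)\le\sigma(r-x)\le\Prob(U\ge x)\qquad\text{for all }x,
\]
which proves (ii).

For (iii), substitute $|B(s)|\le\frac14+Gs$ into \eqref{eq:interval} and use $1/s\ge1/t$. The last claim follows by taking $t=S$.
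\end{proof}

\end{document}
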